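\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\title{One-way Guidance: Sharp Simulation Budgets for\\ Neural Ratio Estimation with Learned Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Neural ratio estimation (NRE) learns a posterior, together with a summary statistic, by separating simulated parameter--observation pairs from mismatched ones.
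We determine how many simulations $N=n^\nu$ this requires as the observation size $n$ grows, for regular models with $d$ parameters and logits that are polynomials of degree $2k$ in the parameter.
With one mismatched pair per simulation, the critical exponent is $d/2$.
Further mismatched pairs cost no simulations, but they lower the exponent only to $\nu_*=d\rho/2$, where $\sqrt\rho$ is the largest node of the $(k+1)$-point Gauss quadrature for the weight $|t|^{d-1}$.
For quadratic logits, $\nu_*=d^2/(2d+4)$.
Below $\nu_*$, every empirical minimizer learns an asymptotically sufficient summary and still returns the wrong posterior, with a curvature that we compute.
For arbitrary classifiers with ratio at most $1/\tau$, we improve the recent risk bound of order $\tau^{-1}N^{-1/4}$ to $(\tau N)^{-1/2}$ and show that this order is optimal.
\end{abstract}

\section{Introduction}

Simulation-based inference approximates a posterior $\pi(\theta\mid X)$ from $N$ simulated pairs $(\theta,X)$.
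When $X$ consists of $n$ observations from a regular model with $d$ parameters, the posterior has width $n^{-1/2}$, and a useful approximation must be accurate on that scale.
We ask how quickly $N$ has to grow with $n$.

\citet{zhai} study this question for summary statistics that are trained jointly with the posterior.
They describe a \emph{two-way guidance}: the summary makes the posterior easier to learn, and the objective steers the summary toward sufficiency.
They give upper bounds on the error for several objectives, without matching lower bounds.
For NRE \citep{hermans20}, their bound on the squared Wasserstein risk has order $\tau^{-1}N^{-1/4}$, up to logarithms and the class size, where $1/\tau$ bounds the fitted ratio.
The true ratio reaches order $n^{d/2}$, so this bound falls below the posterior variance only when $N\gg n^{2d+4}$.
Their guarantee for the summary is deduced from the one for the posterior and has the same budget.

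We find the exact budget exponents for logits that are polynomial in $\theta$.
The exponents for the summary and for the posterior turn out to be different.
Between them the guidance runs one way: the objective finds a sufficient summary, yet the posterior fitted from it is wrong.

Earlier work addresses parts of this problem.
\citet{frazier} derive posterior accuracy for ratio estimators from an assumption on the accuracy of the fitted ratio, and \citet{li} give upper bounds for jointly learned summaries.
\citet{chen} and \citet{oko} connect contrastive objectives to approximate sufficiency.
\citet{durkan} and \citet{miller} use several mismatched parameters per simulation, and \citet{hermans22} document overconfident fits empirically.

The closest negative results concern ratios of well-separated distributions.
\citet{rhodes} call this difficulty the density chasm.
\citet{lee} prove that it can make the asymptotic variance exponential in the dimension, and \citet{mcallester} show that certifying a mutual information takes a sample of size exponential in its value.
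These results suggest the budget $n^{d/2}$, which we confirm for one mismatched pair per simulation.
They do not predict what happens when mismatched pairs are plentiful, which is our main case.

The mechanism in that case is the following.
The true ratio exceeds one on a ball whose radius is about $\sqrt{d\log n}$ posterior standard deviations.
Mismatched pairs fill this ball and push the logit down.
Simulated pairs push it up, but $N$ of them reach only the radius $\sqrt{2\log N}$.
A polynomial logit withstands the unopposed pressure in the outer shell exactly when its integral over the large ball can be reproduced by positive weights in the small one.
The budget is therefore set by a quadrature problem.

Two ingredients are classical.
A sum of random exponentials falls short of its mean when the sample misses the relevant tail, as in the random energy model \citep{derrida} and in importance sampling \citep{chatterjee}.
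One-sided polynomial approximation is dual to Gauss quadrature, a fact that goes back to Markov and Stieltjes; see \citet{bojanic}.
To our knowledge, the reduction of NRE to such a problem and the resulting thresholds are new.

The paper makes three contributions.
\begin{itemize}
\item We give matching necessary and sufficient budget exponents for NRE with a jointly learned summary, for any polynomial number of mismatched pairs.
\item We show that the summary can become sufficient at a polynomially smaller budget than the posterior needs, and we compute the distortion of the posterior in between.
\item Without structure on the classifier, we determine the optimal dependence of the NRE guarantee of \citet{zhai} on $N$ and $\tau$.
\end{itemize}

\section{Structured Ratio Learning}

Let $P$ be the joint law of $(\theta,X)$, with $\theta\in\R^d$, and let $Q$ be the product of its marginals.
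All statements are for fixed $d$ as $n\to\infty$.
We assume that the suprema and fitted functions below are measurable.

\subsection{The classification objective}

We simulate $N=\lceil n^\nu\rceil$ independent pairs from $P$, where $\nu>0$, and write $P_N$ for their empirical measure.
Each $X_i$ is also paired with $K=\lceil n^\kappa\rceil$ fresh prior draws, where $\kappa\ge0$.
These \emph{negative} pairs need no simulator calls, and $Q_N$ denotes their empirical measure.
For $\kappa=0$ we also allow the design of \citet[Appendix~C.5]{zhai}, in which the negative pairs are $(\theta_{\sigma(i)},X_i)$ for a fixed permutation $\sigma$ without fixed points.

A candidate consists of a summary $f$ and a logit $h(\theta,X)$ that depends on $X$ only through $f(X)$.
Write $[h]$ for $h$ clipped to $[-H_n,H_n]$, where $H_n=\infty$ is allowed.
With $\ell(t)=\log(1+e^t)$, the balanced cross-entropy is
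\begin{equation}
\mathcal L_N(h)=\tfrac12P_N\,\ell(-[h])+\tfrac12Q_N\,\ell([h]).
\label{eq:loss}
\end{equation}
A \emph{fitted pair} $(\widehat f,\widehat h)$ is any candidate whose loss is within $n^{-d/2}$ of the infimum over the class.
Its posterior is $\widehat\pi(d\theta\mid X)\propto e^{[\widehat h](\theta,X)}\pi(d\theta)$.

\subsection{Regular models and polynomial logits}

We require the Laplace approximation to hold at moderate deviations.

\begin{condition}[Regular model]
\label{cond:model}
The prior is supported on a convex body $\Theta$, where its density is Lipschitz and bounded away from zero.
There are statistics $\widehat\theta(X)$ and $\widehat I(X)$, the latter a symmetric matrix with eigenvalues in a fixed compact subset of $(0,\infty)$.
For $u=\sqrt n\,\widehat I^{1/2}(\theta-\widehat\theta)$ and every fixed $B>0$:
\begin{enumerate}
\item[(i)] Outside a set of observations of probability $O(1/\log n)$, the ellipsoid $\{|u|^2\le B\log n\}$ lies in $\Theta$, and on it the posterior density of $u$ is uniformly $1+o(1)$ times the standard normal density.
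\item[(ii)] There is $C_B$ such that $P(|u|^2/2>t)\le(\log n)^{C_B}e^{-t}$ for $0\le t\le B\log n$ and large $n$.
\end{enumerate}
\end{condition}

Appendix~\ref{app:expfam} verifies this condition for independent observations from any minimal exponential family, discrete or continuous.

\begin{condition}[Candidate class]
\label{cond:class}
Fix an integer $k\ge1$.
\begin{enumerate}
\item[(i)] Every logit is a polynomial of degree at most $2k$ in $\theta$, and the class of logits has VC-subgraph dimension $V_n\le(\log n)^{O(1)}$.
\item[(ii)] For every logit, every $X$ and every $t\le0$, the set $\{\theta\in\Theta:h(\theta,X)\ge t\}$ is connected.
\item[(iii)] The class contains each logit $p(|u|^2)$ that satisfies (ii), where $p$ is a polynomial of degree at most $k$.
\end{enumerate}
\end{condition}

Part (i) covers logits that are affine in a learned summary and have polynomial coefficient functions.
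It restricts the encoder only through its capacity.
Part (ii) excludes remote spurious peaks and holds for all logits that are concave in $\theta$.
Part (iii) is a realizability assumption: the class can express the Laplace approximation and its radial modifications.
The logits in (iii) satisfy the condition by themselves, so our lower bounds apply even to a learner that is given $\widehat\theta$ and $\widehat I$.

\section{Sharp Budgets for Accuracy and Sufficiency}

Let $\E$ average over training and a fresh observation.
We use the two risks of \citet{zhai} and their total variation counterparts,
\begin{align*}
R_p&=\E W_2^2\{\widehat\pi(\cdot\mid X),\pi(\cdot\mid X)\},
&R_f&=\E W_2^2\{\pi(\cdot\mid\widehat f(X)),\pi(\cdot\mid X)\},\\
\mathcal E_p&=\E\TV\{\widehat\pi(\cdot\mid X),\pi(\cdot\mid X)\},
&\mathcal E_f&=\E\TV\{\pi(\cdot\mid\widehat f(X)),\pi(\cdot\mid X)\}.
\end{align*}
Their Lemma~1 gives $R_f\le2R_p$.
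Convexity and the triangle inequality give $\mathcal E_f\le2\mathcal E_p$.

Let $t_0<\dots<t_k$ be the zeros of the orthogonal polynomial of degree $k+1$ for the weight $|t|^{d-1}$ on $[-1,1]$.
They are symmetric about zero.
Define
\begin{equation}
\rho=t_k^2,\qquad \nu_*=d\rho/2.
\end{equation}
Then $\rho=d/(d+2)$ for $k=1$, $\rho=(d+2)/(d+4)$ for $k=2$, and $\rho$ increases to one with $k$.

We first solve the problem to which training converges after rescaling.
For a polynomial $g$ of degree at most $2k$ on $\R^d$, put
\[
\norm g=\sup_{|v|\le2}|g(v)|,\qquad J(g)=\int_{|v|\le2}g(v)_+\,dv.
\]
Write $\B_a=\{v:|v|^2\le a\}$ and $g_0(v)=1-|v|^2$.
For $0<a<1$, call $g$ \emph{feasible} if $g\ge g_0$ on $\B_a$.
Here $g_0$ represents the true logit, $\B_a$ the region reached by the simulations, and $J$ the loss on negative pairs.

\begin{lemma}[The limiting obstacle problem]
\label{lem:obstacle}
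For $a\ne\rho$, the functional $J$ has a unique feasible minimizer $g^*$.
\begin{enumerate}
\item[(i)] If $a>\rho$, then $g^*=g_0$, and $\norm{g-g_0}\le C\{J(g)-J(g_0)\}$ for every feasible $g$.
\item[(ii)] If $a<\rho$, put $b=a/\rho$ and $\psi(s)=(a-s)\prod_{i=1}^{k-1}(s-bt_i^2)$. Then
\begin{equation}
g^*(v)=1-|v|^2+\frac{1-b}{|\psi(b)|}\,\psi(|v|^2).
\label{eq:gstar}
\end{equation}
Every feasible minimizing sequence converges to $g^*$, and every feasible $g$ satisfies
\[
\sup_{|v|^2=a}|g(v)-(1-a)|\le C\{J(g)-J(g^*)\}.
\]
\end{enumerate}
\end{lemma}

In case (ii), $g^*(v)=g^*(0)-\lambda|v|^2+O(|v|^4)$ near the origin, where
\begin{equation}
\lambda=1-\frac{(1-b)\,\psi'(0)}{|\psi(b)|}.
\label{eq:lambda}
\end{equation}
For odd $k$, all zeros of $\psi$ are positive and $\psi(0)>0$, so $\lambda>1$.
For even $k$, $\psi$ has a simple zero at the origin and is positive just to its right, so $\lambda<1$.
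Thus the curvature at the origin is never the correct one.

\begin{theorem}[Three regimes of ratio estimation]
\label{thm:main}
Assume Conditions~\ref{cond:model} and~\ref{cond:class}.
There is a constant $C_0=C_0(d,k,\nu)$ such that the following hold whenever $C_0\log n\le H_n\le\infty$.
\begin{enumerate}
\item[(a)] If $\nu+\kappa>d/2$ and $\nu>\nu_*$, every fitted pair satisfies $\mathcal E_p\to0$ and $\mathcal E_f\to0$.
\item[(b)] If $\nu+\kappa>d/2$ and $\nu<\nu_*$, every fitted pair satisfies
\[
\mathcal E_f\to0,\qquad\liminf_n\mathcal E_p>0,\qquad\liminf_n nR_p>0.
\]
Moreover, $\nabla_u^2\widehat h\to-\lambda I_d$ in probability, uniformly for bounded $u$, where $\lambda$ is given by \eqref{eq:lambda} with $a=2\nu/d$.
If $k=1$, the fitted law of $u$ converges to $\mathcal N(0,\lambda^{-1}I_d)$ in total variation, in probability.
\item[(c)] If $\nu+\kappa<d/2$, there are a radius $r_n$ and a summary $S$ with $\mathcal E_f\to1$ and $nR_f\to\infty$ for which the following holds with probability tending to one.
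As $t\to\infty$, the loss of the logit $t(r_n^2-|\theta-S|^2)$ converges to the infimum of \eqref{eq:loss} over all measurable logits.
\end{enumerate}
\end{theorem}

Adding the logits in (c) to a class preserves Condition~\ref{cond:class}, and they then yield fitted pairs that fail in both senses.
The critical exponents for guarantees under these conditions are therefore
\begin{equation}
\nu_{\rm summary}=\max\{d/2-\kappa,\,0\},\qquad
\nu_{\rm posterior}=\max\{d/2-\kappa,\,\nu_*\}.
\label{eq:exponents}
\end{equation}
Part (c) is an elementary form of the density chasm.
Part (b) is a different obstruction, since it affects every minimizer and persists for every $\kappa$.

The upper bound extends to larger encoders and to unbalanced class weights.
For $0\le\gamma<d/2$, multiply the second term of \eqref{eq:loss} by $n^\gamma$.

\begin{corollary}[Encoder size and class weights]
\label{cor:weights}
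Assume Conditions~\ref{cond:model} and~\ref{cond:class}, but allow $V_n\le n^\chi$.
Let $H_n\ge C_0\log n$ for a sufficiently large constant $C_0$.
Every fitted pair for the weighted objective has $\mathcal E_p\to0$ and $\mathcal E_f\to0$ if
\[
\nu>\chi+\max\{d/2-\kappa,\ (d/2-\gamma)\rho\}.
\]
\end{corollary}

The choice $\gamma=\kappa<d/2$ gives all training pairs essentially the same weight, as in noise-contrastive estimation \citep{gutmann}.
This choice removes regime (b).

We finally drop both conditions and return to the setting of \citet[Appendix~C.5]{zhai}.
Use the permutation design, no clipping, and an exact minimizer of \eqref{eq:loss}.
Let the prior support have diameter $D_\Theta$.
Suppose that the class contains $\log(dP/dQ)$ and that every classifier $e^h/(1+e^h)$ takes values in $[\tau,1-\tau]$.
Let $\mathcal M$ be the size of a uniform $1/N$-cover, by members of the class, of the paired losses $\ell\{-h(\theta,X)\}+\ell\{h(\theta',X)\}$.

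\begin{proposition}[The optimal bound for unstructured classifiers]
\label{prop:general}
In this setting, for a universal constant $C$,
\[
R_p\le CD_\Theta^2\sqrt{\frac{\log(2\mathcal M)}{\tau N}}.
\]
Conversely, if $\tau\to0$ and $\tau N\to\infty$, there are models with $D_\Theta\le3$ and classes of two candidates for which $2R_p\ge R_f\ge c(\tau N)^{-1/2}$ eventually, with a constant $c>0$.
\end{proposition}

With $\tau\asymp n^{-d/2}$, the budget for $nR_p\to0$ drops from $n^{2d+4}$ to $n^{d/2+2}$, up to the class size.
No bound that uses only these assumptions has a better order in $\tau$ and $N$.

\section{Examples}

Table~\ref{tab:exponents} lists the exponents in low dimension.
The Gaussian and Brock--Hommes experiments of \citet{zhai} have $d=2$ and $d=4$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
&General $d$&$d=1$&$d=2$&$d=4$\\
\midrule
Bound of \citet{zhai}&$2d+4$&6&8&12\\
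Proposition~\ref{prop:general}&$d/2+2$&5/2&3&4\\
\midrule
One negative pair, any $k$&$d/2$&1/2&1&2\\
$\kappa\ge d/2$, quartic logits&$d(d+2)/(2d+8)$&3/10&2/3&3/2\\
$\kappa\ge d/2$, quadratic logits&$d^2/(2d+4)$&1/6&1/2&4/3\\
\bottomrule
\end{tabular}
\caption{Budget exponents.
The first two rows make the respective bounds on $nR_p$ vanish when $\tau\asymp n^{-d/2}$.
The last three are the critical exponents for $\mathcal E_p\to0$, and they are also lower bounds on the exponent for $nR_p\to0$.}
\label{tab:exponents}
\end{table}

Below the threshold, \eqref{eq:lambda} gives
\[
\lambda=1+\frac{d+2}{2}\Big(\frac{\nu_*}{\nu}-1\Big)\quad(k=1),\qquad
\lambda=1-\frac{d+2}{2}\Big(\frac{\nu_*}{\nu}-1\Big)\quad(k=2).
\]
Quadratic logits thus have the right center and are overconfident.
For $d=2$, $N=\lceil n^{1/4}\rceil$ and $\kappa>3/4$, the fitted covariance is one third of the true one.
A nominal $95\%$ credible ellipse then has limiting coverage $1-0.05^{1/3}\approx63\%$.
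Quartic logits err in the other direction.
For $\nu<\rho\nu_*$ they have $\lambda<0$, so the fitted logit is convex over the bulk of the true posterior.

\section{Discussion}

In ratio estimation, learning a sufficient summary and learning the posterior can have different polynomial costs.
Structure lowers the second cost by an amount that a Gauss node measures exactly.
The results also suggest that additional negative pairs should not be downweighted to balance the classes.

Several limits remain.
Parts (a) and (b) of Theorem~\ref{thm:main} use the polynomial dependence on $\theta$, and we make no corresponding claim for multilayer classifiers.
Their positive conclusions are in total variation, because the integrated risks $nR_p$ and $nR_f$ are sensitive to rare observations.
The errors in our proofs decay only as powers of $\log n$.
The boundary cases of \eqref{eq:exponents} are not treated.

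\appendix

\section{Proof of Lemma~\ref{lem:obstacle}}

Gauss quadrature with nodes $t_0,\dots,t_k$ has positive weights $w_i$ and is exact up to degree $2k+1$ \citep[Theorems~3.4.1--3.4.2]{szego}.
In polar coordinates, this gives
\begin{equation}
\int_{\B_b}g(v)\,dv=\frac{b^{d/2}}2\sum_{i=0}^kw_i\int_{|e|=1}g(\sqrt b\,t_ie)\,de
\label{eq:cubature}
\end{equation}
for every $b>0$ and every polynomial $g$ of degree at most $2k$.
All the nodes lie in $\B_{b\rho}$.

Let $a>\rho$, and let $p$ be such a polynomial with $p\ge0$ on $\B_a$.
By \eqref{eq:cubature} with $b=1$, we have $\int_{\B_1}p\ge0$.
If equality holds, then $p$ vanishes at all nodes, and these are interior to $\B_a$.
On each line through the origin, $p$ then has $k+1$ double zeros, so $p=0$.
By compactness, $\int_{\B_1}p\ge c\norm p$ for all such $p$.
Part (i) follows because $J(g)-J(g_0)\ge\int_{\B_1}(g-g_0)$.

Now let $a<\rho$, so that $a<b<1$, and define $g^*$ by \eqref{eq:gstar}.
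The nonzero interior nodes come in pairs $\pm t$.
Hence $\psi\ge0$ on $[0,a]$, while $\psi$ is negative and decreasing beyond $a$.
It follows that $g^*$ is feasible, and that outside $\B_a$ it is radially decreasing and at most $g_0$.
It vanishes at $|v|^2=b$, so $\{g^*>0\}=\{|v|^2<b\}$.
It also equals $g_0$ at all nodes of \eqref{eq:cubature}.
For a feasible $g$, therefore,
\begin{equation}
J(g)-J(g^*)\ge\int_{\B_b}(g-g^*)
=\frac{b^{d/2}}2\sum_{i=0}^kw_i\int_{|e|=1}(g-g_0)(\sqrt b\,t_ie)\,de\ge0.
\label{eq:certificate}
\end{equation}
Every summand is nonnegative, and the one with $i=k$ is a multiple of the $L^1$ norm of $g-g_0$ on the sphere $|v|^2=a$.
Equivalence of norms in finite dimension gives the stated bound on that sphere.

Suppose $J(g)=J(g^*)$.
On a line through the origin, $g-g_0$ has zeros at the two outer nodes and double zeros at the $k-1$ interior nodes.
It is thus a multiple of $\psi(|v|^2)$ on that line.
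Equality in the first step of \eqref{eq:certificate} forces $g\ge0$ on $\B_b$ and $g\le0$ just outside, so $g=0$ at $|v|^2=b$.
This fixes the multiple, and $g=g^*$.
Finally, feasible polynomials satisfy $\int_{\B_a}|g|\le J(g)$.
Minimizing sequences are therefore bounded, and they converge by uniqueness.\qed

\section{Proof of Theorem~\ref{thm:main}}

Constants may depend on $d,k,\nu,\kappa$ and on the constants in the two conditions.
Put
\[
L=\tfrac d2\log n,\qquad v=\frac u{\sqrt{2L}},\qquad
\beta=\Big(\frac{2L}n\Big)^{d/2}=(2L)^{d/2}e^{-L},\qquad
\delta=L^{-3/4},\qquad\varepsilon=L^{-2/3}.
\]
We will use that $e^{L\delta}$ exceeds every power of $L$ and that $\delta\ll\varepsilon\ll L^{-1/2}$.
Call $\{|v|\le2\}$ the \emph{window}, and call $X$ \emph{regular} if Condition~\ref{cond:model}(i) holds on it.
Define the polynomial $G_X$ by $\widehat h(\theta,X)=L\,G_X(v)$.

Until Appendix~\ref{app:separable}, assume $\nu+\kappa>d/2$.
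In regime (b), set $a=2\nu/d<\rho$.
In regime (a), fix any $a$ with $\rho<a<\min\{1,2\nu/d\}$.
In both cases $N\ge e^{aL}$, and $g^*$ denotes the minimizer in Lemma~\ref{lem:obstacle}.

Choose $c_0>0$ such that $\int_{\B_a}|g|\ge2c_0\norm g$ for all polynomials of degree at most $2k$.
Fix $M\ge\norm{g^*}+1$ with $c_0M>J(g^*)+1$.
Take $C_0=Md/2$, so that $H_n\ge ML\ge4L$.

\subsection{Uniform control of the negative pairs}

We first replace the loss on negative pairs by a Lebesgue integral.
Define
\[
F_h=\min\{h_+/L,M\}\,\one\{|v|\le2\},\qquad J_M(g)=\int_{|v|\le2}\min\{g_+,M\}\,dv.
\]

\begin{claim}[Negative pairs]
\label{claim:negative}
For some $c>0$, we have $\E\sup_h|Q_NF_h-QF_h|\le C\beta n^{-c}$.
\end{claim}

\begin{proof}
For independent $Z_i$ and a class of VC-subgraph dimension $V$ with envelope $\bar F$,
\begin{equation}
\E\sup_F\Big|\sum_i\{F(Z_i)-\E F(Z_i)\}\Big|\le C\Big\{V\sum_i\E\bar F(Z_i)^2\Big\}^{1/2}.
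\label{eq:maximal}
\end{equation}
This follows from symmetrization, chaining and Theorem~2.6.7 of \citet{vdv}.
Monotone transformations and multiplication by a fixed function change the dimension by at most a constant factor, so \eqref{eq:maximal} applies to the $F_h$.
Their envelope is $M\one\{|v|\le2\}$, and the window has prior mass at most $C\beta$ for every $X$.

For fresh prior draws, condition on $X_1,\dots,X_N$.
By \eqref{eq:maximal}, $Q_NF_h$ differs from $N^{-1}\sum_i\int F_h(\theta,X_i)\pi(d\theta)$ by at most $C\sqrt{V_n\beta/(NK)}$ in expected supremum.
Let $\theta(v,X)$ be the parameter with local coordinate $v$.
Then
\[
\int F_h(\theta,X)\pi(d\theta)=\beta\int_{|v|\le2}F_h\{\theta(v,X),X\}\,\pi\{\theta(v,X)\}\,(\det\widehat I)^{-1/2}\,dv.
\]
For each fixed $v$, the integrands form a bounded class of functions of $X$ with dimension $O(V_n)$.
Applying \eqref{eq:maximal} for each $v$ bounds the remaining error by $C\beta\sqrt{V_n/N}$.
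Both errors are $O(\beta n^{-c})$, since $\nu+\kappa>d/2$ and $\nu>0$.

For the permutation design, color the indices with three colors so that $i$ and $\sigma(i)$ always differ.
The negative pairs of one color are independent with law $Q$.
Three applications of \eqref{eq:maximal} give the error $C\sqrt{V_n\beta/N}$, as required.
\end{proof}

\subsection{Localization of the fitted logit}

The next claim shows that, at most observations, the fitted logit nearly solves the obstacle problem.

\begin{claim}[Reduction to the obstacle problem]
\label{claim:local}
With training probability tending to one, there is a set $\mathcal X_n$ of regular observations, of probability $1-O(\delta/\varepsilon)$, such that for every $X\in\mathcal X_n$,
\[
\norm{G_X}\le M,\qquad G_X+C\delta\text{ is feasible},\qquad J(G_X)\le J(g^*)+\varepsilon.
\]
\end{claim}

\begin{proof}
All bounds below hold with training probability tending to one.

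\emph{Step 1: a comparison logit.}
Let $h^\circ=L\{g^*(v)+\delta\}$.
Its superlevel sets at levels $t\le0$ are ellipsoids and $\Theta$ is convex, so it belongs to the class.
By Condition~\ref{cond:model}(ii), all simulated pairs satisfy $L|v|^2\le T$, where $T=\log N+C\log L$.
On this range $g^*\ge g_0-\delta/2$.
This is immediate in regime (a), and in regime (b) it follows from feasibility and the Lipschitz continuity of $g^*$.
Hence $\ell(-[h^\circ])\le e^{-L-L\delta/2}e^{L|v|^2}$ on every simulated pair.
Integrating the tail bound gives
\[
\E\big[e^{L|v|^2}\one\{L|v|^2\le T\}\big]\le1+T(\log n)^C.
\]
By Markov's inequality, $P_N\ell(-[h^\circ])\le\beta$.

On the window, $\ell([h^\circ])\le LF_{h^\circ}+\log2$, and the window has $Q_N$-mass $O_P(\beta)$.
Outside it, $g^*\le-3$ and $\ell([h^\circ])\le e^{-2L}=n^{-d}$.
Since $L\delta\to\infty$, the fitted pair satisfies
\begin{equation}
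P_N\ell(-[\widehat h])+Q_N\ell([\widehat h])\le L\,Q_NF_{h^\circ}+\beta L\delta\le C\beta L.
\label{eq:comparison}
\end{equation}

\emph{Step 2: the simulations impose the obstacle.}
For $s\in\{0,1/L,2/L,\dots\}$ with $s\le a-\delta$, let
\[
A_s=\{(\theta,X):s\le|v|^2<s+1/L,\ \widehat h(\theta,X)<L(1-s-\delta)\}.
\]
On $A_s$, we have $\ell(-[\widehat h])\ge\frac12e^{-L(1-s-\delta)}$.
Thus \eqref{eq:comparison} gives $P_N(A_s)\le L^Ce^{-L(s+\delta)}$.

The relative Vapnik--Chervonenkis inequality \citep[Theorem~5.1]{bbl} implies that, with probability at least $1-1/N$, all sets in a class of dimension $V$ satisfy $P(A)\le2P_N(A)+CV\log N/N$.
Apply it to each of the $O(L)$ values of $s$.
Since $N\ge e^{L(s+\delta)}$, we obtain $P(A_s)\le L^Ce^{-L(s+\delta)}$.
For regular $X$, the posterior density of $v$ is at least $e^{-Ls}$ on the shell defining $A_s$.
Dividing by this density and summing over $s$ gives
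\[
\E_X\big[\one_{\rm regular}\operatorname{vol}\{v\in\B_{a-\delta}:G_X(v)<g_0(v)-\delta\}\big]\le L^Ce^{-L\delta}.
\]

Call $X$ \emph{good} if it is regular and this volume is at most $e^{-L\delta/2}$.
Good observations have probability $1-O(1/L)$.
For a good $X$, the displayed set contains no ball of radius $\delta$.
Every point of $\B_a$ is therefore within $C\delta$ of a point where $G_X\ge g_0-\delta$.
Since $G_X$ is $C\norm{G_X}$-Lipschitz on the window,
\begin{equation}
G_X\ge g_0-C\delta(1+\norm{G_X})\quad\text{on }\B_a.
\label{eq:approxobstacle}
\end{equation}

\emph{Step 3: a lower bound at each good observation.}
If $\norm{G_X}>M$, then \eqref{eq:approxobstacle} gives $G_X/\norm{G_X}\ge-2C\delta$ on $\B_a$.
For large $n$, the choice of $c_0$ yields
\[
J_M(G_X)\ge M\int_{\B_a}\frac{(G_X)_+}{\norm{G_X}}\ge c_0M>J(g^*)+1.
\]
If $\norm{G_X}\le M$, then $G_X+C\delta$ is feasible, and $J_M(G_X)=J(G_X)\ge J(g^*)-C\delta$.

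\emph{Step 4: averaging over observations.}
We have $\ell([\widehat h])\ge LF_{\widehat h}$.
Hence \eqref{eq:comparison} and Claim~\ref{claim:negative} give $QF_{\widehat h}\le QF_{h^\circ}+2\beta\delta$.
For regular $X$, the prior density of $v$ on the window is $\beta w(X)\{1+O(\sqrt{L/n})\}$.
Here $w(X)=\pi(\widehat\theta)(\det\widehat I)^{-1/2}$ is bounded above and away from zero.
Observations that are not good contribute $O(\beta/L)$ to either side, so
\[
\E_X\big[\one_{\rm good}\,w(X)\{J_M(G_X)-J(g^*)\}\big]\le C\delta.
\]
By Step 3, the difference in braces is at least $-C\delta$.
Markov's inequality shows that it is at most $\varepsilon$ outside a set of probability $O(\delta/\varepsilon)$.
On the remaining set $\mathcal X_n$, the first case of Step 3 is excluded.
\end{proof}

Apply Lemma~\ref{lem:obstacle} to $G_X+C\delta$.
Uniformly over $X\in\mathcal X_n$, we obtain
\begin{align}
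&\norm{G_X-g_0}=O(\varepsilon)&&\text{in regime (a)},
\label{eq:super}\\
&\norm{G_X-g^*}=o(1),\qquad\sup_{|v|^2=a}|G_X(v)-(1-a)|=O(\varepsilon)&&\text{in regime (b)}.
\label{eq:sub}
\end{align}
Clipping is inactive on the window, since $\norm{G_X}\le M$.

\subsection{Posterior accuracy and its failure}

Fix $X\in\mathcal X_n$.
In both regimes, $G_X(0)>0$ and $G_X\le-3+o(1)$ at $|v|=2$.
The connected set $\{\theta\in\Theta:\widehat h\ge-2L\}$ therefore lies inside the window.
The rest of $\Theta$ contributes at most $e^{-2L}=n^{-d}$ to the normalizing constant of $\widehat\pi$.

In regime (a), \eqref{eq:super} bounds the Lipschitz constant of $G_X-g_0$ by $O(\varepsilon)$.
On the window,
\[
\widehat h(\theta,X)-\widehat h(\widehat\theta,X)=-|u|^2/2+O(\varepsilon\sqrt L\,|u|).
\]
The window thus contributes at least $cn^{-d/2}$ to the normalizing constant, and the rest of $\Theta$ is negligible.
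Since $\varepsilon\sqrt L\to0$, dominated convergence shows that the fitted law of $u$ tends to $\mathcal N(0,I_d)$ in total variation.
The true posterior has the same limit by Condition~\ref{cond:model}(i).
Together with $\mathcal E_f\le2\mathcal E_p$, this proves part (a).

In regime (b), $\nabla_u^2\widehat h=\frac12\nabla^2G_X(u/\sqrt{2L})\to-\lambda I_d$ uniformly for bounded $u$, by \eqref{eq:sub}.
On $|u|\le1$, the fitted density of $u$ is therefore proportional to $\exp\{-\lambda|u|^2/2+z^\top u+o(1)\}$ for some vector $z$.

Suppose that along some sequence of sample sizes, training sets and observations in $\mathcal X_n$, the fitted law converged weakly to $\mathcal N(0,I_d)$.
The conditional laws on the unit ball would then converge as well.
The vectors $z$ would stay bounded, since otherwise these conditional laws would concentrate at the boundary.
A limit point $z$ would make $-\lambda|u|^2/2+z^\top u$ equal to $-|u|^2/2$ up to a constant, which contradicts $\lambda\ne1$.
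Hence the bounded-Lipschitz distance between the fitted and true laws of $u$ is bounded away from zero, uniformly on $\mathcal X_n$.
This gives $\liminf\mathcal E_p>0$ and $\liminf nR_p>0$.

If $k=1$, the odd part of $G_X$ is its linear part.
The second bound in \eqref{eq:sub} shows that this part is $O(\varepsilon)$.
On the window,
\[
\widehat h(\theta,X)-\widehat h(\widehat\theta,X)=-\{\lambda+o(1)\}|u|^2/2+O(\varepsilon\sqrt L\,|u|).
\]
The argument for regime (a) now gives the limit $\mathcal N(0,\lambda^{-1}I_d)$.

\subsection{Sufficiency below the posterior threshold}

We show that in regime (b) the fitted logit still determines the true posterior.
The information lies in its level set at the edge of the simulated region.

Fix the training set, and draw $X$ and $X'$ independently given a common value of $\widehat f$.
By convexity of total variation, it suffices to prove $\E\TV\{\pi(\cdot\mid X),\pi(\cdot\mid X')\}\to0$.
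Both observations lie in $\mathcal X_n$ with probability tending to one, and we assume that they do.
Their local coordinates are related by $v=m+Av'$, where $A$ and $A^{-1}$ are bounded.
They share the same logit, so
\[
G_{X'}(v')=G_X(m+Av').
\]
The logit is positive at $v'=0$, so this point lies in the window of $X$, and $|m|\le2$.
By \eqref{eq:sub}, every limit point of $(m,A)$ satisfies $g^*(v')=g^*(m+Av')$.
It therefore maps the ball $\{g^*>0\}$ onto itself.
Thus $m\to0$ and $A^\top A\to I_d$, uniformly over such pairs.

Take $|v'|^2=a$ and $v=m+Av'$.
Then $v$ is within $o(1)$ of the sphere $|v|^2=a$.
By \eqref{eq:sub} for $X'$ and for $X$, the polynomial $G_X$ equals $1-a+O(\varepsilon)$ both at $v$ and at its radial projection onto that sphere.
The radial derivative of $g^*$ on the sphere is at most $-2\sqrt a$, so that of $G_X$ is bounded away from zero nearby.
It follows that $|m+Av'|^2=a+O(\varepsilon)$.
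Subtracting the same relation for $-v'$ gives $m^\top Av'=O(\varepsilon)$ for all such $v'$, and hence $|m|=O(\varepsilon)$.

In the coordinate $u$ of $X$, the two posteriors are within $o(1)$ in total variation of $\mathcal N(0,I_d)$ and $\mathcal N(\sqrt{2L}\,m,AA^\top)$, respectively.
Since $\varepsilon\sqrt L\to0$, their distance tends to zero.
This completes part (b).

\subsection{The separable regime}
\label{app:separable}

Let $\nu+\kappa<d/2$, and choose $\eta=n^{-1/2+c}$ with $c>0$ so small that $NK\eta^d\to0$.
Project $\widehat\theta$ onto $\Theta$, and let $S$ be a nearest point of the grid $\eta\mathbb Z^d$.
Put $r_n=2\sqrt d\,\eta$.
By Condition~\ref{cond:model}(ii), all simulated pairs satisfy $|\theta-\widehat\theta|\le\eta$ with probability tending to one, and then $|\theta-S|<r_n$.
A negative pair satisfies $|\theta-S|\le r_n$ with probability $O(\eta^d)$, so with probability tending to one none does.
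The loss of $t(r_n^2-|\theta-S|^2)$ then tends to $\ell(-H_n)$, the smallest possible value.

Let $U_X$ be the ball of radius $2\sqrt{\log n/n}$ about $\widehat\theta$.
For every set $U$, we have $\pi(U\mid S=s)\le\pi(U)/P(S=s)$, and $S$ takes $O(\eta^{-d})$ values.
Therefore
\[
\E\,\pi(U_X\mid S)\le C(\log n/n)^{d/2}\eta^{-d}\to0.
\]
The full posterior gives mass $1-o_P(1)$ to the concentric ball of half the radius.
Hence $\mathcal E_f\to1$ and $nR_f\ge\{1-o(1)\}\log n$, which proves part (c).\qed

\subsection{Proof of Corollary~\ref{cor:weights}}

Repeat the proof of part (a) with $L=(d/2-\gamma)\log n$ and $\beta=(2L/n)^{d/2}$.
Choose $a\in(\rho,1)$ with $aL<(\nu-\chi)\log n$.
Replace the window radius $2$ by a constant $r_0\ge2$ with $(r_0^2-2)L\ge d\log n$, and replace the level $-2L$ by $-d\log n$.
The proof of Lemma~\ref{lem:obstacle} is valid for this radius.

The negative term now carries the factor $n^\gamma$.
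Thus the right side of \eqref{eq:comparison} is multiplied by $n^\gamma$, and $n^\gamma\beta=(2L)^{d/2}e^{-L}$ has the same form as before.
The dimension $V_n$ enters in two places.
Claim~\ref{claim:negative} needs $V_n/(NK\beta)$ and $V_n/N$ to be polynomially small, and Step 2 needs $V_n\log N/N\le e^{-aL}$.
The assumed bound on $\nu$ gives all three.\qed

\section{Proof of Proposition~\ref{prop:general}}

\subsection{Upper bound}

We adapt the standard exponential moment argument for likelihood estimators; see \citet{zhang}.
Write $r=e^h$ and $r_*=dP/dQ$.
Let $Z_i(h)$ be the $i$th paired loss of $h$ minus that of $\log r_*$.
Applying $\sqrt{xy}\le(x+y)/2$ to its two terms gives
\[
\E e^{-Z_i(h)/4}\le\E_Q\Big[\frac{1+r_*}2\,\alpha\Big],\qquad
\alpha=\frac{1+\sqrt{rr_*}}{\sqrt{(1+r)(1+r_*)}}.
\]
We have $1-\alpha\ge(1-\alpha^2)/2=(\sqrt r-\sqrt{r_*})^2/\{2(1+r)(1+r_*)\}$ and $1+r\le1/\tau$.
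Consequently,
\[
\Psi(h):=-\log\E e^{-Z_i(h)/4}\ge\frac\tau4\,\E_Q(\sqrt r-\sqrt{r_*})^2.
\]

The three-coloring in Claim~\ref{claim:negative} and H\"older's inequality yield
\[
\E\exp\Big[\tfrac13\Big\{N\Psi(h)-\tfrac14\sum_iZ_i(h)\Big\}\Big]\le1.
\]
The expected maximum of the expression in braces over the cover is thus at most $3\log\mathcal M$.
Passing from the cover to the whole class adds at most one.
Since $\sum_iZ_i(\widehat h)\le0$, we get $N\,\E\Psi(\widehat h)\le3\log\mathcal M+1$.

For each $X$, normalizing $\sqrt r$ in $L^2(\pi)$ at most doubles its distance to the unit vector $\sqrt{r_*}$.
The total variation error is therefore at most $2\norm{\sqrt r-\sqrt{r_*}}_{L^2(\pi)}$.
The bound follows from $W_2^2\le D_\Theta^2\TV$ and Jensen's inequality.

\subsection{Lower bound}

Put $R=\lfloor1/\tau\rfloor-2$ and $\eta=\sqrt{R/N}\to0$, and let $\sigma(i)=i+1$ modulo $N$.
Under $Q$, let $j,j'$ be uniform on $\{1,\dots,R\}$ and let $s,s'$ be uniform signs, all independent.
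Set $\theta=s+j/R$ and $X=(j',s')$.
Define $P$ by the ratio
\[
r_\eta=\tfrac12+\tfrac R2\,\one\{j=j'\}(1+\eta ss').
\]
The candidates are $r_\eta$, with summary $X$, and $r_0$, with summary $j'$.
Both classifiers take values in $[\tau,1-\tau]$ for small $\tau$.

Let $Z_i$ be the paired loss of $r_0$ minus that of $r_\eta$.
Its term from the simulated pair is $\one\{j_i=j_i'\}\{c_R\eta s_is_i'+O(\eta^2/R)\}$, where $c_R=O(1/R)$ is a constant.
Its term from the negative pair is
\[
\one\{j_{i+1}=j_i'\}\Big\{-\frac R{R+3}\,\eta s_{i+1}s_i'+O(\eta^2)\Big\}.
\]
Since $\E[s_is_i'\one\{j_i=j_i'\}]=\eta/2$, we have $\E Z_i=O(\eta^2/R)=O(1/N)$.
The variance of $Z_i$ is $\{1+o(1)\}/N$.
Two consecutive negative pairs both have matching indices with probability $R^{-2}$, so consecutive covariances are $o(1/N)$.

After one term is removed, the $Z_i$ are $1$-dependent and uniformly $O(\eta)$.
By the Lindeberg theorem for such arrays \citep{orey}, $\sum_i(Z_i-\E Z_i)$ is asymptotically standard normal.
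Thus $\sum_iZ_i<0$ with probability bounded away from zero, and on that event $r_0$ is selected.

Given $j'$, the sign $s$ is uniform.
Given $X$, it equals $s'$ with probability $1/2+\eta/4$.
Parameters with different signs are at distance at least one, so the summary $j'$ has squared Wasserstein error at least $\eta/4$.
Hence $R_f\ge c\eta\ge c'(\tau N)^{-1/2}$.\qed

\section{Exponential Families Are Regular}
\label{app:expfam}

Let the observations be independent with density $\exp\{\theta^\top T(x)-\Lambda(\theta)\}$ in a minimal exponential family.
Take a prior as in Condition~\ref{cond:model}, with $\Theta$ in the interior of the natural parameter space, and let $\Theta'$ be a compact convex neighborhood of $\Theta$ in that interior.
Let $\bar T$ be the sample mean of $T$.
Let $\widehat\theta$ solve $\nabla\Lambda(\widehat\theta)=\bar T$ if a solution lies in $\Theta'$, and let it be a fixed point of $\Theta$ otherwise.
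Put $\widehat I=\nabla^2\Lambda(\widehat\theta)$.

Write $\zeta=\sqrt n\,\nabla^2\Lambda(\theta)^{-1/2}\{\bar T-\nabla\Lambda(\theta)\}$.
For a unit vector $e$ and $0\le y=O(\sqrt{\log n})$, Chernoff's bound gives
\[
P(e^\top\zeta>y\mid\theta)\le\exp\{-y^2/2+O(y^3/\sqrt n)\},
\]
uniformly on $\Theta$.
A union bound over a $(1/\log n)$-net of the sphere proves Condition~\ref{cond:model}(ii) with $\zeta$ in place of $u$.
When $|\zeta|^2=O(\log n)$, the inverse function theorem gives $u=-\zeta+O(\log n/\sqrt n)$.
Hence (ii) also holds for $u$.

It follows that, outside an event of probability $O(\sqrt{\log n/n})$, the statistic $\widehat\theta$ is the maximum likelihood estimator and the ellipsoid in (i) lies in $\Theta$.
The log-likelihood, relative to its maximum, is then $-|u|^2/2+O(|u|^3/\sqrt n)$.
By strong concavity, it is at most $-c|u|^2$ throughout $\Theta$.
The prior density is constant on the ellipsoid up to a factor $1+o(1)$, and (i) follows.

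\end{document}
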